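# Kernel-Based Outlier Cancellation for Nonparametric Regression under Product Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for kernel regression under Huber contamination contain a term that does not vanish with the sample size. We remove this term when the outliers' responses are independent of their covariates. The contamination level can be any $\theta\in(0,1)$, and the design, the noise law and both outlier laws are unknown. We assume that the target lies in a known ball of a reproducing kernel Hilbert space with bounded kernel, that the noise is symmetric and independent of the covariate, that one determinant condition on Fourier coefficients holds, and that clean and outlying covariates overlap on a region where the target takes sufficiently many values. Given a bound $N$ on the maximal $\lambda$-ridge leverage of the clean design, our estimator uses $O(n^3\log n)$ operations and has excess risk $O_p(\lambda)$ whenever $\lambda\gtrsim N/n$. This yields the rate $n^{-1/2}$ for every bounded kernel in any dimension. For periodic Sobolev and Gaussian kernels with design density bounded below, it yields the uncontaminated rates. If the model holds only up to $\varepsilon$ in total variation, $1/n$ becomes $1/n+\varepsilon^2$. Lower bounds show that the dependence on $N$, $n$ and $\varepsilon$ is sharp, and that neither the determinant nor the overlap condition can be dropped. The constants are very large, so the contribution is theoretical.

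## 1 Introduction

Large data sets are assembled from instruments, forms and linked files, and many of their records may be unrelated to the relationship under study. A failed sensor reports background noise, and a faulty linkage attaches a response to the wrong subject. One would like an estimator that is as accurate as if these records were absent and about as cheap as ordinary kernel regression.

The work on kernel-based robust Markov subsampling (Anonymous, henceforth KRMS) pursues this goal by sampling observations according to their residuals and kernel norms. Its Theorems 3 and 4 give the rates $(\log n)^{1/2}/n$ and $n^{-2m/(2m+1)}$, but for the regression function of the subsample. For the true target, its Theorem 8 has an additional term $48M^2\theta'$, where $\theta'$ is the fraction of outliers in the subsample. Some such term is unavoidable for arbitrary outliers. However, the experiments in KRMS create an outlier by drawing a covariate from a law $W$ and, separately, a response from a law $O$. We call this *product contamination*, and ask whether its effect can be removed entirely and efficiently.

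Earlier work falls into three groups.

(i) For arbitrary contamination, nonparametric minimax rates contain a nonvanishing term (Du et al., 2018; Gao, 2020; Li & Neykov, 2026). So does the error of the efficient kernel method of Chen et al. (2021), which allows any design but requires clean covariates and $\theta<1/2$. Above $1/2$, list-decodable linear regression assumes anti-concentrated designs and takes time $p^{\mathrm{poly}(1/(1-\theta))}$ in dimension $p$ (Karmalkar et al., 2019; Raghavendra & Yau, 2020).

(ii) Oblivious outliers permit consistent estimation even when they are the majority (d'Orsi et al., 2021). There the corruption is added to the true response and the covariates are clean.

(iii) Mixture models are the closest to our setting. Bordes et al. (2013) treat linear regression with one known component. Werner et al. (2020) obtain optimal Hölder rates by local estimation, with a smooth mixing proportion and a second component known up to scale. Kitamura & Laage (2018) identify mixtures with unknown components and give an estimator with a polynomial rate. Slawski et al. (2023) fit a product component for mismatched records by the EM algorithm.

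To our knowledge, no earlier method gives an efficient, dimension-free guarantee when $W$, $O$ and the noise law are all unknown. There are three obstacles. The probability that a record at $x$ is clean need not be smooth in $x$. Convex residual losses break down when outliers dominate. Finally, outliers can have much larger leverage than any clean point, so that even mean-zero contributions from them destroy fast rates.

Our method cancels the outliers with signed weights. Subsampling by a kernel norm serves only to control their variance, and the final subsample may still consist mostly of outliers.

There are three contributions, under the conditions summarized in the abstract and stated in Section 4. First, a convex pilot and a coarse-to-fine search estimate the cancelling weights at the parametric rate. Second, two rounds of subsampling and one stochastic gradient pass give excess risk of order $N(1/n+\varepsilon^2)$, where $N$ bounds the maximal leverage of the clean design alone. Third, lower bounds show that this order is sharp and that the two structural conditions are needed.

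Section 2 describes the model and Section 3 the method. Section 4 states the results, Section 5 checks the conditions in examples, and Section 6 concludes. All proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Contaminated nonparametric regression model

Under the clean law $\mathcal F$, the covariate $X$ has law $\mathcal F_{\mathbb X}$ on a measurable space $\mathbb X$, and $Y=f_0(X)+\xi$, where $\xi\sim G$ is independent of $X$. We observe five batches of $n$ pairs, all i.i.d. from a law $\mathcal P$ with

$$
\|\mathcal P-\mathcal P_0\|_{\rm TV}\le\varepsilon,\qquad \mathcal P_0=(1-\theta)\mathcal F+\theta\,W\otimes O. \tag{1}
$$

Here $\theta,\mathcal F_{\mathbb X},G,W,O$ are unknown. Exact product contamination corresponds to $\varepsilon=0$. We write

$$
s=n^{-1/2}+\varepsilon,\qquad \|h\|_0^2=\int h^2\,d\mathcal F_{\mathbb X},
$$

and assume $s\le1$. The loss is $\|f-f_0\|_0^2$, which equals the clean excess risk when $\xi$ is centered with finite variance.

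### 2.2 Reproducing kernel Hilbert space

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. We assume $\|f_0\|_K\le R$ throughout, so $|f_0|\le R$. Put $K_x=K(x,\cdot)$, $\Sigma=\int K_x\otimes K_x\,d\mathcal F_{\mathbb X}$ and $\|h\|_\lambda^2=\|h\|_0^2+\lambda\|h\|_K^2$. The ridge leverage $\ell_\lambda(x)=\langle K_x,(\Sigma+\lambda)^{-1}K_x\rangle_K$ satisfies

$$
h(x)^2\le\ell_\lambda(x)\|h\|_\lambda^2,\qquad \ell_\lambda\le1/\lambda,\qquad \ell_{\lambda'}\le\ell_\lambda\le(\lambda'/\lambda)\ell_{\lambda'}\quad(\lambda\le\lambda'). \tag{2}
$$

Let $\mathcal E$ be the complex RKHS of the kernel $\exp K$, with feature map $\Phi(x)=\bigoplus_{m\ge0}K_x^{\otimes m}/\sqrt{m!}$. Expanding the exponential gives

$$
\|\Phi(x)\|^2\le e,\qquad \|e^{\mathrm i tf}\|_{\mathcal E}^2\le\exp(t^2\|f\|_K^2)\quad(t\in\mathbb R). \tag{3}
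$$

## 3 Methodologies

Fix $0<\tau\le1/(6R)$, and set $\gamma(y)=(e^{\mathrm ik\tau y})_{k=1}^{18}$ and $z_0=e^{\mathrm i\tau f_0}$. We regard $\mathbb C^{18}$ as a real Euclidean space with inner product $\langle\cdot,\cdot\rangle$. Products $\circ$ and quotients of vectors are coordinatewise. Define

$$
\hat G=\int\gamma\,dG,\quad \hat O=\int\gamma\,dO,\quad g^*=\frac{\hat G}{\hat G_1},\quad o^*=\frac{\hat O}{|\hat O|},\quad a=(1-\theta)\hat G_1,\quad b=\theta|\hat O|.
$$

For every bounded function $t$, possibly Hilbert-valued,

$$
\mathbb E_{\mathcal P_0}[t(X)e^{\mathrm ik\tau Y}]=a\,g_k^*\int t\,z_0^k\,d\mathcal F_{\mathbb X}+b\,o_k^*\int t\,dW. \tag{4}
$$

The method estimates only the finite-dimensional nuisance parameter $\nu^*=(g^*,o^*)$. For $r\in\mathbb C^{18}$, let $H(r)=(r_{j+k-1})_{j,k=1}^3$ and $\Delta(r)=r_1\det H(r)$. Given $\kappa\in(0,1)$, the search takes place in the compact set

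$$
\Theta=\{(g,o):g\in[\tfrac12,2]^{18},\ g_1=1,\ o\in\mathbb C^{18},\ |o|=1,\ |\Delta(o/g)|\ge\kappa/72^2\},
$$

with pseudometric $d(\nu,\tilde\nu)=|g-\tilde g|+\min(|o-\tilde o|,|o+\tilde o|)$.

**Cancelling weights.** For $\nu=(g,o)\in\Theta$ and $r=o/g$, the equations $\sum_{k=1}^4c_kr_k=\sum_{k=1}^4c_kr_{k+1}=0$ define a two-dimensional complex subspace of $\mathbb C^4$. Write an orthonormal basis as the rows of a matrix with columns $q_1,\dots,q_4\in\mathbb C^2$, and set

$$
q(z)=\sum_{k=1}^4q_kz^k,\qquad B(y)=\sum_{k=1}^4\frac{q_k}{g_k}e^{\mathrm ik\tau y},\qquad A(y)=\sum_{k=1}^4\frac{q_k}{g_{k+1}}e^{\mathrm i(k+1)\tau y}.
$$

At $\nu=\nu^*$, identity (4) gives

$$
\mathbb E_{\mathcal P_0}\big[t(X)\{A(Y)-z(X)B(Y)\}\big]=a\int t\,(z_0-z)\,q(z_0)\,d\mathcal F_{\mathbb X}.
$$

The law $W$ has disappeared, and the expression is affine in $z$.

**Pilot.** On batch 1, solve the convex problem

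$$
z_\nu\in\arg\min_{\|z\|_{\mathcal E}\le2}\Big\|\frac1n\sum_{i=1}^n\{A(Y_i)-z(X_i)B(Y_i)\}\otimes\Phi(X_i)\otimes\Phi(X_i)\Big\|. \tag{5}
$$

Let $\bar f_\nu(x)$ be the smallest minimizer of $|e^{\mathrm i\tau u}-z_\nu(x)|$ over $u\in[-R,R]$.

**Comparing two candidates.** Take $\nu,\tilde\nu$ with $\mu=c_1d(\nu,\tilde\nu)>0$. For $u,v\in[-R,R]$, put

$$
e_1=g\circ\gamma(u),\quad e_2=o,\quad e_3=\tilde g\circ\gamma(v),\quad e_4=\tilde o,\quad e_5=g\circ\gamma'(u),\quad e_6=\tilde g\circ\gamma'(v),
$$

with tolerances $\mu_1=\dots=\mu_4=\mu$ and $\mu_5=\mu_6=\sqrt\mu$. For $j=1,2$, define

$$
D_j=\max\{\langle t,e_j\rangle:|t|\le1,\ |\langle t,e_k\rangle|\le\mu_k\ \text{for }k\ne j\}
=\min_{\alpha\in\mathbb R^5}\Big\{\Big|e_j-\sum_{k\ne j}\alpha_ke_k\Big|+\sum_{k\ne j}\mu_k|\alpha_k|\Big\}. \tag{6}
$$

The equality is Lagrange duality, since $t=0$ is strictly feasible. Let $t_j(x)$ be the maximizer of least norm when $u=\bar f_\nu(x)$ and $v=\bar f_{\tilde\nu}(x)$. Using batch 2, we say that $\nu$ *refutes* $\tilde\nu$ if

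$$
T(\nu,\tilde\nu):=\frac1n\sum_{i=1}^n\langle t_1(X_i)+t_2(X_i),\gamma(Y_i)\rangle>C_1\mu .
$$

For $j\ge0$, partition $\mathbb R^{54}$ into cubes of diameter $2^{-j-1}$. Let $\mathcal G_j$ contain one point of $\Theta$ from each cube that meets $\Theta$.

**Final weights.** Once $\hat\nu$ has been selected, take $q,A,B$ at $\hat\nu$, and put $\bar f=\bar f_{\hat\nu}$, $\bar z=e^{\mathrm i\tau\bar f}$,

$$
\bar A(x,y)=\frac{q(\bar z(x))^*A(y)}{|q(\bar z(x))|^2},\qquad \bar B(x,y)=\frac{q(\bar z(x))^*B(y)}{|q(\bar z(x))|^2},\qquad \psi(x,y,u)=\operatorname{Im}\{e^{-\mathrm i\tau u}\bar A(x,y)-\bar B(x,y)\}.
$$

---

**Algorithm 1** Kernel-based outlier cancellation

**Input:** the data, the parameters $R,\tau,\kappa,\varepsilon,N,\lambda$, and constants $c_1,C_1,C_2$.

1. **Search.** For $j=0,1,\dots$, as long as $2^{-j}\ge s$:
   - The candidates are all of $\mathcal G_0$ if $j=0$. Otherwise they are the points of $\mathcal G_j$ within $d$-distance $(2C_2+3)2^{-j}$ of $\hat\nu_{j-1}$.
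   - The radius of a candidate is its largest distance to a candidate that refutes it, or $0$ if there is none. Let $\hat\nu_j$ be a candidate of smallest radius.

   Call the last winner $\hat\nu$.

2. **Subsampling.** Set $\mathcal A=\mathbb X$. Perform the following update first with $\lambda'=\sqrt{\lambda/N}$ on batch 3, then with $\lambda'=\lambda$ on batch 4. Return $0$ if $S$ is not positive definite.
$$
S\leftarrow\lambda'I+\frac1n\sum_{i:X_i\in\mathcal A}\operatorname{Re}\bar B(X_i,Y_i)\,K_{X_i}\otimes K_{X_i},\qquad \mathcal A\leftarrow\{x:\langle K_x,S^{-1}K_x\rangle_K\le4N/\kappa\}.
$$

3. **Fitting.** Let $\Pi_S$ be the projection onto $\{\|f\|_K\le R\}$ in the norm $\|h\|_S^2=\langle h,Sh\rangle_K$. Starting from $f^{(1)}=0$, pass through batch 5:
$$
V_i=\mathbf 1_{\mathcal A}(X_i)\,\psi(X_i,Y_i,f^{(i)}(X_i))K_{X_i},\qquad f^{(i+1)}=\Pi_S\Big(f^{(i)}+\frac{16}{\kappa\tau i}S^{-1}V_i\Big).
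$$

**Output:** $\hat f=f^{(n+1)}$.

---

**Remark 1.** (i) The search has $O(\log n)$ levels with $O(1)$ candidates each. Problem (5) is least squares with one norm constraint on the span of the $\Phi(X_i)$, and costs $O(n^3)$. Steps 2 and 3 take place in the span of $O(n)$ kernel sections. After one eigendecomposition of $S$, each projected update costs $O(n^2)$. The total is $O(n^2)$ kernel evaluations and $O(n^3\log n)$ operations. This count treats eigendecompositions, scalar root-finding and fixed-dimensional subproblems as exact. The hidden constant is very large because $\Theta$ has dimension 52.

(ii) Several ingredients are borrowed. Annihilating polynomials go back to Prony's method, and signed corrections are used for label noise by Natarajan et al. (2013). Criterion (5) is a kernel conditional moment criterion (Muandet et al., 2020; Dikkala et al., 2020), combined with the power-series lifting of Shalev-Shwartz et al. (2011). Selection by tests follows Birgé (2006), and the derivative constraints in (6) are a form of Neyman orthogonality (Chernozhukov et al., 2018). Exploiting a real characteristic function is standard for symmetric mixtures (Butucea et al., 2017). Maximal leverage and its recursive estimation appear in Bach (2013) and Rudi et al. (2018). Step 3 is classical stochastic approximation (Nemirovski et al., 2009).

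## 4 Theoretical Results

**Condition 1.** $G$ is symmetric, and $\hat G_k\ge1/2$ for $k\le18$.

**Condition 2.** $|\Delta(\hat O/\hat G)|\ge\kappa$.

**Condition 3.** Let $\Lambda$ be the largest measure dominated by both $(1-\theta)\mathcal F_{\mathbb X}$ and $\theta W$. There are intervals $I_1,\dots,I_{3000}$, at mutual distance at least $\kappa$, with $\Lambda\{f_0\in I_l\}\ge\kappa$ for every $l$.

**Condition 4.** $1\le N\le1/\lambda$, $\ \ell_\lambda\le N$ holds $\mathcal F_{\mathbb X}$-almost surely, and $\lambda\ge C_0Ns^2$.

Every symmetric law satisfies Condition 1 for small $\tau$, and no moments of $G$ or $O$ are needed. Condition 2 holds for some $\kappa$ unless one polynomial in the Fourier coefficients vanishes. Condition 3 holds for some $\kappa$ whenever the law of $f_0$ under $\Lambda$ has infinite support. It implies $\kappa\le\theta\le1-\kappa$. The region of overlap need not be known, and the rest of $W$ is arbitrary.

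Fix $\delta\in(0,1/5)$. The constants $c_1,C_0,C_1,C_2$ are chosen in the proofs. In Theorems 1–4, they and all constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $(R,\tau,\kappa,\delta)$. In particular, they do not depend on the kernel or the dimension.

### 4.1 Validity of the pilot and the search

**Theorem 1.** *Suppose that Conditions 1–3 hold. With probability at least $1-\delta$, simultaneously for all $\nu\in\Theta$,*
$$
\|\bar f_\nu-f_0\|_0^2\lesssim s+d(\nu,\nu^*).
$$

**Theorem 2.** *Suppose that Conditions 1–3 hold. With probability at least $1-2\delta$,*
$$
d(\hat\nu,\nu^*)\lesssim s,\qquad\|\bar f-f_0\|_0^2\lesssim s .
$$

For $\varepsilon=0$, the nuisance parameter is therefore estimated at the rate $n^{-1/2}$.

### 4.2 Validity of subsampling

**Theorem 3.** *Suppose that Conditions 1–4 hold. With probability at least $1-4\delta$, the conclusions of Theorem 2 hold and the output of Step 2 satisfies*
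$$
\tfrac\kappa4(\Sigma+\lambda)\preceq S\preceq2(\Sigma+\lambda),\qquad\mathcal F_{\mathbb X}(\mathcal A)=1,\qquad\sup_{\mathcal A}\ell_\lambda\le8N/\kappa .
$$

Thus the subsample keeps almost every clean observation, and each retained outlier has leverage $O(N)$ relative to the clean design.

### 4.3 Generalization bound

The following is our main result.

**Theorem 4.** *Suppose that (1), $\|f_0\|_K\le R$ and Conditions 1–4 hold. With probability at least $1-5\delta$, Algorithm 1 returns $\hat f$ with $\|\hat f\|_K\le R$ and*
$$
\|\hat f-f_0\|_0^2\lesssim\lambda .
$$

On clean data, the usual bound for kernel ridge regression is $\lambda+n^{-1}\int\ell_\lambda\,d\mathcal F_{\mathbb X}$ (Caponnetto & De Vito, 2007). Theorem 4 replaces the average leverage by the maximal leverage, and $\theta$ affects only the constant.

**Corollary 1.** *Fix a model satisfying Conditions 1–3 with $\varepsilon=0$. Suitable choices of $(N,\lambda)$ give the following rates.*

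*(a) For every bounded kernel and every clean design, $\|\hat f-f_0\|_0^2=O_p(n^{-1/2})$.*

*(b) Suppose that $K(x,x')=\sum_{k\ge1}\omega_k\phi_k(x)\phi_k(x')$, where the $\phi_k$ are uniformly bounded and orthonormal for a measure dominated by a multiple of $\mathcal F_{\mathbb X}$. If $\omega_k\lesssim k^{-2m/p}$ with $m>p/2$, the rate is $n^{-2m/(2m+p)}$. If $\omega_k\lesssim e^{-ck^2}$, the rate is $(\log n)^{1/2}/n$.*

Part (b) covers periodic Sobolev kernels in dimension $p$ and the periodic Gaussian kernel used in KRMS. It gives the two rates of that paper for the true target $f_0$, at any fixed $\theta\in(0,1)$.

Call a rate *unimprovable* on a family of models if every estimator, under some member of the family, has loss at least an absolute constant times that rate with probability at least $1/4$.

**Theorem 5.** *There is a two-dimensional RKHS for which the following hold, with standard normal noise and absolute constants $R,\tau,\kappa$.*

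*(a) For $6\le N\le1/s$, the rate $Ns^2$ is unimprovable among models satisfying Conditions 1–3 and $\sup_{\lambda>0}\ell_\lambda\le N$.*

*(b) If Condition 2 is dropped, the rate $n^{-1/2}$ is unimprovable, even with $\varepsilon=0$ and bounded leverage.*

*(c) If Condition 3 is dropped, $f_0$ need not be identifiable.*

Part (a) also shows that maximal leverage cannot be replaced by average leverage, which is at most 2 in this example. In the setting of (b), Condition 2 would have given the rate $1/n$.

## 5 Examples

We check Condition 2 analytically, writing $r=\hat O/\hat G$. No numerical experiments are reported.

**Example 1** (Normal outliers). Let $G=\mathcal N(0,\sigma^2)$ and $O=\mathcal N(y_0,\varsigma^2)$. Then $r_k=e^{\mathrm ik\tau y_0}w^{k^2}$ with $w=e^{(\sigma^2-\varsigma^2)\tau^2/2}$. After rescaling rows and columns, $H(r)$ is the Vandermonde matrix of $1,w^2,w^4$. Hence $\Delta(r)\ne0$ exactly when $\varsigma\ne\sigma$. The case $\varsigma=0$ represents a fixed default value.

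In the two simulation experiments of KRMS, $O$ is normal with $\varsigma\neq\sigma$, the law $W$ has a positive density on the clean domain, and $f_0$ is smooth and nonconstant. Conditions 1–3 therefore hold for suitable $\tau,\kappa$, and $f_0$ extends to a member of a Matérn RKHS.

**Example 2** (Mismatched records). Let $O$ be the law of the clean response. Then $r_k=\mathbb EZ^k$, where $Z=z_0(X)$ and $X\sim\mathcal F_{\mathbb X}$. For independent copies $Z_1,Z_2,Z_3$, Heine's determinant identity gives
$$
\det H(r)=\tfrac16\,\mathbb E\Big[Z_1Z_2Z_3\prod_{j<k}(Z_j-Z_k)^2\Big]=-\tfrac16\,\mathbb E\Big[(Z_1Z_2Z_3)^3\prod_{j<k}|Z_j-Z_k|^2\Big].
$$
Since $9\tau R<\pi/2$, both $Z$ and $(Z_1Z_2Z_3)^3$ have positive real part. Thus $\Delta(r)\ne0$ for every noise law in Condition 1, provided that the law of $f_0(X)$ has at least three support points.

## 6 Conclusion

Under Conditions 1–4, product contamination of any fixed level can be cancelled at the computational order of kernel ridge regression, up to a logarithmic factor. Only the departure $\varepsilon$ from the product model leaves a nonvanishing error.

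The analysis requires symmetric noise independent of the covariate, a single outlier source that overlaps the clean design, and known tuning parameters. Its constants deteriorate as $\theta$ approaches 0 or 1, and the search is not practical as it stands. We leave several sources, adaptive tuning and a practical search open.

## A Main Tools for Theoretical Results

Under Conditions 1 and 2 we have $\nu^*\in\Theta$. Indeed, $\Delta$ is homogeneous of degree four, and $o^*/g^*$ equals $\hat O/\hat G$ times a scalar of size at least $1/\sqrt{72}$. Condition 2 also gives $|\hat O|\gtrsim1$. Together with Condition 3, this yields

$$
\kappa/2\le a\le1,\qquad a\mathcal F_{\mathbb X}\gtrsim\Lambda,\qquad bW\gtrsim\Lambda. \tag{7}
$$

### A.1 Main tools for cancellation

**Lemma 1.** *Uniformly over $\nu\in\Theta$ and $|z|=1$, we have $|q(z)|\gtrsim1$. Moreover, for every bounded Hilbert-valued function $t$,*
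$$
\begin{aligned}
\mathbb E_{\mathcal P}[B(Y)\otimes t(X)]&=a\int q(z_0)\otimes t\,d\mathcal F_{\mathbb X}+O\big(\{\varepsilon+d(\nu,\nu^*)\}\|t\|_\infty\big),\\
\mathbb E_{\mathcal P}[A(Y)\otimes t(X)]&=a\int z_0\,q(z_0)\otimes t\,d\mathcal F_{\mathbb X}+O\big(\{\varepsilon+d(\nu,\nu^*)\}\|t\|_\infty\big).
\end{aligned}
$$

*Proof.* The two equations defining $q$ are independent because $H(r)$ is invertible. Suppose $q(z)=0$. Then $z^k=cr_k+c'r_{k+1}$ for $k\le4$ and some $(c,c')\ne0$. Subtracting $z$ times each equation from the next gives
$$
-zc\,r_k+(c-zc')r_{k+1}+c'r_{k+2}=0,\qquad k=1,2,3.
$$
This exhibits a nonzero null vector of $H(r)$, a contradiction. The norm $|q(z)|$ does not depend on the orthonormal basis and is continuous in $(\nu,z)$, so compactness gives the first claim.

Replacing $\mathcal P$ by $\mathcal P_0$ costs $O(\varepsilon\|t\|_\infty)$. Now apply (4), using $g_k^*/g_k=1+O(d(\nu,\nu^*))$ and $o^*/g=\pm r+O(d(\nu,\nu^*))$. The terms containing $r$ cancel by the definition of $q$. ∎

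### A.2 Main tools for the search

We call numbers *separated* if their mutual distances exceed a positive constant. On $[-4R,4R]$ we have $|e^{\mathrm i\tau u}-e^{\mathrm i\tau v}|\asymp|u-v|$, since $8\tau R<\pi$.

**Lemma 2.** *Let $u_1,\dots,u_m\in[-4R,4R]$ be separated.*

*(a) If $m\le4$, then $|\sum_l\{c_l\gamma(u_l)+c_l'\gamma'(u_l)\}|\gtrsim\max_l(|c_l|+|c'_l|)$.*

*(b) If $m=37$, every unit vector of $\mathbb C^{18}$ is a real combination of the $\gamma(u_l)$ with bounded coefficients.*

*Proof.* Hermite interpolation at the distinct points $e^{\mathrm i\tau u_l}$ gives linear independence in (a). A real trigonometric polynomial of degree 18 is determined by 37 values, so the vectors $(1,\gamma(u_l))$ in (b) form a basis of $\mathbb R\times\mathbb C^{18}$. Compactness makes both statements uniform. ∎

The next lemma is the central step. It shows that two explanations of the data that nearly agree at enough levels of the target have nearly the same nuisance parameter.

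**Lemma 3.** *Let $\nu,\tilde\nu\in\Theta$ and $\mu>0$. Let $(u_l,v_l)\in[-R,R]^2$ for $l\le3000$, with the $u_l$ at mutual distance at least $\kappa/2$. Suppose that the quantities in (6) satisfy $D_1+D_2\le C_*\mu$ at every $(u_l,v_l)$. Then $d(\nu,\tilde\nu)\lesssim\mu$, with a constant that may also depend on $C_*$.*

*Proof.* Since $d$ is bounded, we may assume that $\mu$ is below any fixed constant. Put $\rho=\tilde g/g$. This is a real vector with entries in $[1/4,4]$ and $\rho_1=1$. Let $U$ be the real span of $o/g$ and $\tilde o/g$, so $\dim U\le2$. Dividing the dual form of $D_1$ by $g$ gives

$$
\gamma(u_l)-\alpha_l'\gamma'(u_l)=\alpha_l\,\rho\circ\gamma(v_l)+\alpha_l''\,\rho\circ\gamma'(v_l)+w_l+O(\mu), \tag{8}
$$

where $w_l\in U$, $|\alpha_l|\lesssim1$ and $|\alpha_l'|+|\alpha_l''|\lesssim\sqrt\mu$.

*Step 1: removing degenerate indices.* For a small constant $c$, at most two indices have $|\alpha_l|<c$. Otherwise three of the vectors $\gamma(u_l)$ would lie within $O(c+\sqrt\mu)$ of $U$, contradicting Lemma 2(a). Similarly, no interval $[v,v+c]$ contains $v_l$ for four indices. Otherwise four of the vectors $\gamma(u_l)$ would lie within $O(c+\sqrt\mu)$ of $U+\mathbb R\,\rho\circ\gamma(v)$, which has dimension at most three.

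Discard the indices with $|\alpha_l|<c$, order the rest by $v_l$, and keep every third one. At least 1000 remain, and their $v_l$ are separated. Put $\bar u_l=u_l-\alpha_l'$ and $\bar v_l=v_l+\alpha_l''/\alpha_l$. These shifts are $O(\sqrt\mu)$, so both families stay separated and lie in $[-2R,2R]$. Taylor expansion turns (8) into

$$
\gamma(\bar u_l)=\alpha_l\,\rho\circ\gamma(\bar v_l)+w_l+O(\mu). \tag{9}
$$

Retain 500 indices for which the numbers $h_l=\bar v_l-\bar u_l$ are all nonnegative or all nonpositive.

*Step 2: eliminating $\rho$ and $U$.* We claim that any two sets $L,L'$ of 145 retained indices, possibly equal, contain $l\in L$ and $l'\in L'$ with

$$
|h_l|+|h_{l'}|+|\alpha_l-\alpha_{l'}|\lesssim\mu. \tag{10}
$$

Draw $l_1,l_2,l_3$ from $L$ and $l_1',l_2',l_3'$ from $L'$, independently and uniformly. Put
$$
P_{ij}=\bar u_{l_i}-\bar v_{l_j'},\qquad Q_{ij}=\bar v_{l_i}-\bar u_{l_j'}.
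$$
Let $c'$ be half the separation of the two families. For $(i,j)\ne(i',j')$, each of the events $|P_{ij}-P_{i'j'}|<c'$ and $|P_{ij}-Q_{i'j'}|<c'$ has probability at most $1/145$. To see this, condition on all draws except $l_i$ if $i\ne i'$, and on all draws except $l_j'$ otherwise. There are 144 such events, so we can fix a draw that avoids them all.

Since $\dim U\le2$, there are real vectors $\eta,\eta'$ of maximum norm one with $\sum_i\eta_iw_{l_i}=\sum_j\eta_j'w_{l_j'}=0$. Define
$$
M=\sum_i\eta_i\gamma(\bar u_{l_i}),\qquad\tilde M=\sum_i\eta_i\alpha_{l_i}\gamma(\bar v_{l_i}),
$$
and define $M',\tilde M'$ likewise from the primed draws. By (9), $M=\rho\circ\tilde M+O(\mu)$ and $M'=\rho\circ\tilde M'+O(\mu)$. Because $\rho$ is real, $M\circ\overline{\tilde M'}-\tilde M\circ\overline{M'}=O(\mu)$. Expanding the products gives

$$
\sum_{i,j}\eta_i\eta_j'\{\alpha_{l_j'}\gamma(P_{ij})-\alpha_{l_i}\gamma(Q_{ij})\}=O(\mu). \tag{11}
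$$

Choose $(i,j)$ with $|\eta_i|=|\eta_j'|=1$. Write $l=l_i$, $l'=l_j'$, $z_P=e^{\mathrm i\tau P_{ij}}$ and $z_Q=e^{\mathrm i\tau Q_{ij}}$. The polynomial
$$
\pi(z)=z\prod_{(i',j')\ne(i,j)}(z-e^{\mathrm i\tau P_{i'j'}})(z-e^{\mathrm i\tau Q_{i'j'}})
$$
has degree 17, no constant term and bounded coefficients, and $|\pi(z_P)|\gtrsim1$.

Combine the coordinates of (11) using the coefficients of $(z-z_Q)\pi(z)$. Only one term survives, and it gives $|z_P-z_Q|\lesssim\mu$. Since $Q_{ij}-P_{ij}=h_l+h_{l'}$ and the two summands have the same sign, both are $O(\mu)$. Using $\pi$ itself gives $\alpha_{l'}\pi(z_P)-\alpha_l\pi(z_Q)=O(\mu)$, and hence $|\alpha_l-\alpha_{l'}|\lesssim\mu$. This proves (10).

*Step 3: the noise coefficients agree.* Apply (10) with $L=L'$ the 145 indices of largest $|h_l|$. Apply it again with $L$ and $L'$ the 145 indices of smallest and of largest $\alpha_l$. Outside these three sets there remain at least 65 indices. For all of them, $h_l=O(\mu)$ and $\alpha_l=\alpha_0+O(\mu)$ for a single number $\alpha_0$.

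Put $\zeta=\mathbf 1-\alpha_0\rho$. For these indices, (9) places $\zeta\circ\gamma(\bar u_l)$ within $O(\mu)$ of $U$. By Lemma 2(b), the same holds for $\zeta\circ w$, for every unit vector $w$.

Suppose $\zeta\ne0$, and let $\zeta_k$ be its largest coordinate in absolute value. Every unit vector on the $k$th complex coordinate axis is then within $O(\mu/|\zeta_k|)$ of $U$. That axis has real dimension two and $\dim U\le2$. Hence every unit vector of $U$ is within $O(\mu/|\zeta_k|)$ of the axis, and so is $o/g$. But $\Delta$ is Lipschitz on bounded sets and vanishes on every coordinate axis, whereas $|\Delta(o/g)|\gtrsim1$. Therefore $|\zeta_k|\lesssim\mu$.

In all cases $\zeta=O(\mu)$. Since $\rho_1=1$, we obtain $\alpha_0=1+O(\mu)$ and $\rho=\mathbf 1+O(\mu)$. Thus $|g-\tilde g|\lesssim\mu$.

*Step 4: the outlier coefficients agree.* Take three of the remaining indices. For them, $v_l=u_l+O(\sqrt\mu)$. The dual form of $D_2$, Step 3 and Taylor expansion give real numbers $\beta_l,c_l,c_l'$ with
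$$
(o-\beta_l\tilde o)/g=c_l\gamma(u_l)+c_l'\gamma'(u_l)+O(\mu).
$$
The three left sides lie in $U$, so they satisfy a linear relation whose largest coefficient has modulus one. At the index of that coefficient, Lemma 2(a) gives $c_l,c_l'=O(\mu)$. Thus $o=\beta_l\tilde o+O(\mu)$. Both vectors have norm one, so $o=\pm\tilde o+O(\mu)$. ∎

## B Proofs of Theoretical Results

We repeatedly use a consequence of Chebyshev's inequality. If i.i.d. Hilbert-valued variables have norm at most $b_*$, their average is within $b_*/\sqrt{n\delta}$ of its mean with probability at least $1-\delta$.

### B.1 Proof of validity of the pilot and the search

*Proof of Theorem 1.* With probability at least $1-\delta$, the ten empirical means of $e^{\mathrm ik\tau Y}\Phi(X)^{\otimes m}$, for $k\le5$ and $m\in\{2,3\}$, are all within $O(n^{-1/2})$ of their expectations. The vector inside the norm in (5) is a linear function of these means, with operator norm bounded uniformly over $\nu\in\Theta$ and $\|z\|_{\mathcal E}\le2$. By Lemma 1, it equals
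$$
a\int(z_0-z)\,q(z_0)\otimes\Phi\otimes\Phi\,d\mathcal F_{\mathbb X}+O(s+d(\nu,\nu^*)).
$$
By (3), $\|z_0^k\|_{\mathcal E}\le2$ for $k\le4$. In particular, $z_0$ is feasible. The integral vanishes at $z=z_0$, so at $z=z_\nu$ it has norm $O(s+d(\nu,\nu^*))$.

The function $z_0-z_\nu$ and both components of $q(z_0)$ have bounded norm in $\mathcal E$. Taking the inner product of the integral with their tensor product gives
$$
\int|z_0-z_\nu|^2|q(z_0)|^2\,d\mathcal F_{\mathbb X}\lesssim s+d(\nu,\nu^*).
$$
Finally, $|q(z_0)|\gtrsim1$ and $|\bar f_\nu-f_0|\lesssim|e^{\mathrm i\tau\bar f_\nu}-z_0|\le2|z_\nu-z_0|$. ∎

*Proof of Theorem 2.* Condition on batch 1 and assume the event of Theorem 1. Fix a level $j$ with $2^{-j}\ge s$. Let $\nu^\circ=(g^\circ,o^\circ)\in\mathcal G_j$ lie in the same cube as $\nu^*$, and put $f^\circ=\bar f_{\nu^\circ}$. Then $d(\nu^\circ,\nu^*)\le2^{-j}$.

Consider $\nu\in\mathcal G_j$ with $d(\nu,\nu^\circ)>C_22^{-j}$, where $C_2\ge1/c_1$. Then $\mu=c_1d(\nu,\nu^\circ)\ge2^{-j}$, and so $\|f^\circ-f_0\|_0^2\lesssim\mu$. Taylor expansion gives
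$$
g^*\circ\gamma(f_0)=g^\circ\circ\gamma(f^\circ)+(f_0-f^\circ)\,g^\circ\circ\gamma'(f^\circ)+O(|f_0-f^\circ|^2+\mu).
$$
Hence, if $|t(x)|\le1$ and $|\langle t(x),g^\circ\circ\gamma'(f^\circ(x))\rangle|\le\sqrt\mu$ for all $x$, then (1) and (4) imply
$$
\mathbb E_{\mathcal P}\langle t(X),\gamma(Y)\rangle=a\int\langle t,g^\circ\circ\gamma(f^\circ)\rangle\,d\mathcal F_{\mathbb X}+b\int\langle t,o^\circ\rangle\,dW+O(\mu).
$$
Apply this to $t_1$ and $t_2$, for both orders of the pair. By the constraints in (6) and by (7), there are constants $C,c$, independent of $c_1,C_1,C_2$, such that
$$
\mathbb ET(\nu,\nu^\circ)\le C\mu,\qquad\mathbb ET(\nu^\circ,\nu)\ge c\int(D_1+D_2)\,d\Lambda-C\mu .
$$
Here $D_1,D_2$ belong to the ordered pair $(\nu^\circ,\nu)$. Set $C_1=C+1$.

We claim that $\mathbb ET(\nu^\circ,\nu)>(C_1+1)\mu$ if $c_1$ is small enough. Otherwise
$$
\int(D_1+D_2+|f^\circ-f_0|^2)\,d\Lambda\lesssim\mu .
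$$
Condition 3 then supplies points $x_l$ with $f_0(x_l)\in I_l$ at which the integrand is at most $C_*\mu$, where $C_*$ does not depend on $c_1$. Since $d$ is bounded, a small $c_1$ makes $\sqrt{C_*\mu}\le\kappa/4$. The numbers $f^\circ(x_l)$ are then at mutual distance at least $\kappa/2$. Lemma 3 gives $d(\nu,\nu^\circ)\le C'c_1d(\nu,\nu^\circ)$, which is impossible for $c_1<1/C'$. This proves the claim and fixes $c_1$.

By Hoeffding's inequality, except with probability $2\exp\{-c\,n\,d(\nu,\nu^\circ)^2\}$, the point $\nu^\circ$ refutes $\nu$ and $\nu$ does not refute $\nu^\circ$. At most $O((2^kC_2)^{54})$ points of $\mathcal G_j$ lie within distance $2^{k+1}C_22^{-j}$ of $\nu^\circ$. If $j_*$ is the last level, then $n4^{-j}\ge4^{j_*-j}$. The total failure probability over all levels and all such $\nu$ is therefore at most a constant times
$$
\sum_{j\le j_*}\sum_{k\ge0}(2^kC_2)^{54}\exp(-c\,C_2^2\,4^{k+j_*-j}).
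$$
Choose $C_2$ so large that this probability is at most $\delta$.

Suppose no failure occurs and $\nu^\circ$ is a candidate at level $j$. Its radius is at most $C_22^{-j}$. Any candidate farther than this from $\nu^\circ$ is refuted by it and so has a larger radius. Hence $d(\hat\nu_j,\nu^*)\le(C_2+1)2^{-j}$. By the triangle inequality, the point $\nu^\circ$ of level $j+1$ is again a candidate. Induction from $j=0$ gives $d(\hat\nu,\nu^*)\lesssim s$, and Theorem 1 gives the second assertion. ∎

### B.2 Proof of validity of subsampling

*Proof of Theorem 3.* Condition on the first two batches and assume the event of Theorem 2. Put $\chi=s\sqrt{N/\lambda}$. Condition 4 gives $Ns\le\chi\le C_0^{-1/2}$.

Define $\beta=q(\bar z)^*q(z_0)/|q(\bar z)|^2$. By Lemma 1, $\bar A$ and $\bar B$ are bounded, $|\beta-1|\lesssim|\bar f-f_0|$, and

$$
\mathbb E_{\mathcal P}[t\bar B]=a\int t\beta\,d\mathcal F_{\mathbb X}+O(s\|t\|_\infty),\qquad\mathbb E_{\mathcal P}[t\bar A]=a\int t\beta z_0\,d\mathcal F_{\mathbb X}+O(s\|t\|_\infty). \tag{12}
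$$

For every $h\in\mathcal H_K$, we have $h^2\le N\|h\|_\lambda^2$ almost surely under $\mathcal F_{\mathbb X}$. The Cauchy–Schwarz inequality therefore gives

$$
\int|\beta-1|\,h^2\,d\mathcal F_{\mathbb X}\lesssim\sqrt N\,\|h\|_\lambda\,\|\bar f-f_0\|_0\,\|h\|_0\lesssim\sqrt\chi\,\|h\|_\lambda^2. \tag{13}
$$

Consider a round with $\lambda'\ge\lambda$ whose incoming set satisfies

$$
\mathcal F_{\mathbb X}(\mathcal A)=1,\qquad\sup_{\mathcal A}\ell_{\lambda'}\le(8/\kappa)\sqrt{N/\lambda}. \tag{14}
$$

Let $Z=(\Sigma+\lambda')^{-1/2}$ and $t(x)=\mathbf 1_{\mathcal A}(x)\,ZK_x\otimes ZK_x$. The Hilbert–Schmidt norm of $t(x)$ is $\mathbf 1_{\mathcal A}(x)\ell_{\lambda'}(x)$, so $s\|t\|_\infty\lesssim\chi$. By Chebyshev's inequality, (12) and (13), with probability at least $1-\delta$,
$$
|\langle h,(S-a\Sigma-\lambda')h\rangle_K|\lesssim(\chi+\sqrt\chi)\|h\|_{\lambda'}^2\qquad\text{for all }h\in\mathcal H_K.
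$$
For large $C_0$, the resulting bound is at most $(\kappa/4)\|h\|_{\lambda'}^2$. Then (7) gives
$$
\tfrac\kappa4(\Sigma+\lambda')\preceq S\preceq2(\Sigma+\lambda').
$$
The lower bound, together with $\ell_{\lambda'}\le N$ almost surely, shows that the outgoing set has full $\mathcal F_{\mathbb X}$-measure. The upper bound shows that $\ell_{\lambda'}\le8N/\kappa$ on that set.

It remains to verify (14). In the first round, $\lambda'=\sqrt{\lambda/N}\ge\lambda$, and $\ell_{\lambda'}\le1/\lambda'=\sqrt{N/\lambda}$ everywhere. On the set produced by that round, (2) gives
$$
\ell_\lambda\le\frac{\sqrt{\lambda/N}}{\lambda}\cdot\frac{8N}\kappa=\frac8\kappa\sqrt{N/\lambda}.
$$
This is (14) for the second round. ∎

### B.3 Proof of the generalization bound

*Proof of Theorem 4.* Condition on the first four batches and assume the event of Theorem 3. Since $\psi$ is bounded, $\langle V_i,S^{-1}V_i\rangle_K\lesssim N$.

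Put $h=f_0-f^{(i)}$. Then $\|h\|_K\le2R$, $|\tau h|\le1/3$ and $\sup_{\mathcal A}|h|\lesssim\sqrt N\|h\|_\lambda$. By (12), (13) and the inequality $h\sin(\tau h)\ge\tau h^2/2$,
$$
\begin{aligned}
\mathbb E[\langle V_i,h\rangle_K\mid f^{(i)}]
&=a\int h\operatorname{Im}\{\beta(e^{\mathrm i\tau h}-1)\}\,d\mathcal F_{\mathbb X}+O(s\sqrt N\|h\|_\lambda)\\
&\ge\frac{\kappa\tau}4\|h\|_0^2-C\sqrt\chi\,\|h\|_\lambda^2-Cs\sqrt N\|h\|_\lambda .
\end{aligned}
$$
Increase $C_0$ so that $C\sqrt\chi\le\kappa\tau/16$. Since $s^2N\le\lambda$, the last term has absolute value at most $(\kappa\tau/16)\|h\|_\lambda^2+C\lambda$. Also $\|h\|_0^2\ge\|h\|_\lambda^2-4R^2\lambda$ and $\|h\|_S^2\le2\|h\|_\lambda^2$. Therefore
$$
\mathbb E[\langle V_i,h\rangle_K\mid f^{(i)}]\ge\frac{\kappa\tau}{16}\|h\|_S^2-C\lambda .
$$

The projection $\Pi_S$ is nonexpansive and fixes $f_0$. Hence $E_i=\mathbb E\|f^{(i)}-f_0\|_S^2$ satisfies
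$$
E_{i+1}\le\Big(1-\frac2i\Big)E_i+\frac{C\lambda}i+\frac{CN}{i^2}.
$$
Multiply by $i(i-1)$ and sum over $2\le i\le n$. The sum telescopes and gives $E_{n+1}\lesssim\lambda+N/n\lesssim\lambda$. Markov's inequality and $\|h\|_0^2\le(4/\kappa)\|h\|_S^2$ finish the proof. ∎

*Proof of Corollary 1.* For (a), take $\lambda=\sqrt{C_0/n}$ and $N=1/\lambda$, and use (2).

For (b), write $h=\sum_kh_k\phi_k$. Then $\|h\|_\lambda^2\gtrsim\sum_k(1+\lambda/\omega_k)h_k^2$. By the Cauchy–Schwarz inequality,
$$
\ell_\lambda(x)=\sup_{\|h\|_\lambda\le1}h(x)^2\lesssim\sum_k\frac{\omega_k}{\omega_k+\lambda}.
$$
The sum is $O(\lambda^{-p/(2m)})$ in the first case and $O(\sqrt{\log(1/\lambda)})$ in the second. Take $N$ equal to this bound and $\lambda$ a large multiple of the stated rate. Condition 4 then holds for large $n$. ∎

### B.4 Proof of the lower bounds

*Proof of Theorem 5.* Let $\mathbb X=[0,1]\cup\{\star\}$. Set $K(x,x')=xx'$ on $[0,1]^2$, $K(\star,\star)=1$, and $K(x,\star)=0$ for $x\in[0,1]$. Take $R=2$ and $\tau=1/18$. All targets below equal $x$ on $[0,1]$ and differ only at $\star$. Let $\mathsf U$ be the uniform law on $[0,1]$, and let $\varphi_t$ be the $\mathcal N(t,1)$ density.

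We use Le Cam's two-point argument. Suppose that the laws of one observation under two models have $\chi^2$-divergence at most $c/n$, for a small constant $c$. Then any estimate of $f_0(\star)$ errs by at least half the difference between the two values, with probability at least $1/4$, under one of the models.

(a) Take $\theta=1/2$, $O=\mathcal N(0,4)$, $W=(\mathsf U+\delta_\star)/2$ and $\mathcal F_{\mathbb X}=(1-1/N)\mathsf U+\delta_\star/N$. Then $\ell_\lambda\le N$ for all $\lambda$, and $\Lambda\ge\mathsf U/4$. By Example 1, Conditions 1–3 hold with an absolute $\kappa$.

Compare $f_0(\star)=0$ with $f_0(\star)=t:=cNs$. The density of $O$ is at least $\varphi_0/2$, so the two laws satisfy
$$
\chi^2\lesssim N^{-2}\int\frac{(\varphi_t-\varphi_0)^2}{\varphi_0}\lesssim c^2s^2,\qquad\mathrm{TV}\lesssim t/N=cs .
$$
If $\varepsilon\le n^{-1/2}$, the two-point argument applies for small $c$. Otherwise the total variation distance is at most $\varepsilon$, so one law $\mathcal P$ is admissible for both targets. In either case, the loss is at least $t^2/(4N)\asymp Ns^2$ with probability at least $1/4$ under one of the models.

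(b) Take $O=G$. On $[0,1]$, let the clean and outlying parts each have covariate measure $\mathsf U/4$. Give $\star$ total mass $1/2$, with conditional response density
$$
\tfrac12\varphi_t+\tfrac12\varphi_0\qquad\text{or}\qquad\tfrac14\varphi_{2t}+\tfrac34\varphi_0 .
$$
In each mixture the first term is the clean part. Conditions 1 and 3 hold, the leverage is bounded, and $\mathcal F_{\mathbb X}(\{\star\})\ge1/3$. Moreover,
$$
\chi^2\lesssim\int\frac{(\varphi_{2t}-2\varphi_t+\varphi_0)^2}{\varphi_0}=e^{4t^2}-4e^{2t^2}+4e^{t^2}-1=O(t^4).
$$
Taking $t=cn^{-1/4}$ gives the claim.

(c) Take $W=\delta_\star$, and put clean covariate measure $\mathsf U/2$ on $[0,1]$. Give $\star$ mass $1/2$ and conditional response law
$$
\eta\,\mathcal N(0,1)+\eta\,\mathcal N(1,1)+(1-2\eta)\,\mathcal N(0,4).
$$
Either of the first two components can be the clean one, so both $f_0(\star)=0$ and $f_0(\star)=1$ produce this distribution. For a small constant $\eta>0$, both resulting outlier laws satisfy Condition 2, by Example 1 and continuity. ∎
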